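\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\e}{\mathfrak e}
\newcommand{\softplus}{\operatorname{softplus}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{A Sharp Threshold for Almost Global Consensus in Selective State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recurrence of a selective state space model (SSM) tends to align tokens as they move through the layers. Silvestre, Rodr\'iguez Abella and Tabuada proved that this consensus is locally stable for time-varying weights, but their description of its domain of attraction does not determine how large that domain is. Convergence from almost every input has since been proved for a single head with symmetric kernel, when the weights are constant or settle exponentially fast. What happens when there are several heads, and the weights never settle?

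We show that the answer depends on the product of two numbers: the selectivity $K$ of the dominant head and the oscillation $\omega$ of the interaction kernel. If $K\omega\le1$, almost every sequence reaches consensus exponentially fast in each of four regimes. These include a single head with any number of tokens, and several heads with no more tokens than the dominant head has channels, both with arbitrary time dependence. The threshold is exact: whenever $K\omega>1$, there are periodic weights that keep an open set of sequences away from consensus. We also give a necessary and sufficient condition for uniform local exponential stability, and show that a spectral gap and a positive definite kernel do not by themselves imply almost global consensus.
\end{abstract}

\section{Introduction}

Deep sequence models transform a list of tokens by mixing them repeatedly. In transformers the mixing is done by attention, which drives the tokens toward a few common directions~\cite{geshkovski,karagodin,abella}. Selective SSMs such as Mamba and Mamba-2~\cite{gu,dao} use a recurrence instead. The study of their token dynamics began with scalar tokens and no normalization~\cite{vo}.

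Silvestre, Rodr\'iguez Abella and Tabuada~\cite{source} modeled the core of Mamba-2 as a cascade on a product of spheres, with time-varying weights. Assuming that one channel strictly dominates the others, they proved local exponential stability of consensus under persistency of excitation (PE). For a positive definite kernel, they described the domain of attraction as the complement of a trapping set. That set is defined through the limiting behavior of the solutions, and its size was left undetermined for anisotropic kernels. Moreover, the channels in a head of Mamba-2 share their weights, so none of them can strictly dominate unless it is alone in its head.

The closest result on generic inputs is due to Nguyen et al.~\cite{nguyen}. They prove convergence from almost every initial condition for a single head and a symmetric kernel. Their weights are either constant or exponentially convergent, and in the latter case the conclusion holds for almost every time shift. Cheng et al.~\cite{cheng} allow layer-dependent, nonsymmetric kernels in a discrete single-head model, for inputs whose sign-adjusted interactions are all positive. For softmax attention with constant weights, Yi~\cite{yi} found stable non-consensus equilibria when the top eigenvalue of the value matrix is simple. Yi also proved almost global consensus when that eigenvalue is repeated and its eigenspace either has codimension one or has dimension at least the number of tokens. We will meet the same contrast between simple and repeated eigenvalues.

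This leaves a basic question: is consensus still the typical outcome when the weights keep changing with depth? We show that it is, up to an exact threshold. The obstruction beyond the threshold is absent for convergent weights, since it requires an input-dependent decay acting in step with an oscillating kernel.

The paper makes three contributions:
\begin{enumerate}
\item We prove almost global exponential consensus under the condition $K\omega\le1$ (Theorem~\ref{thm:main}). The result allows several heads, nonsymmetric or singular kernels, and weights with no limit. It also covers an explicit class of anisotropic kernels in the setting of~\cite{source}.
\item We show that the constant $1$ is optimal, and that the hypotheses of~\cite{source} alone allow a trapping set with nonempty interior (Section~\ref{sec:examples}).
\item We extend both theorems of~\cite{source} to heads of any width. We weaken the PE condition to one that is also necessary (Theorem~\ref{thm:local}), and correct the threshold describing the domain of attraction (Theorem~\ref{thm:domain}).
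\end{enumerate}

The induction along the cascade, with input-to-state stability estimates, follows~\cite{abella,source}. To bound the measure of the trapping set we combine two classical tools, invariant cones~\cite{hirsch,forni} and state-dependent metrics~\cite{lohmiller}. A related scalar statement, that at most one trajectory is exceptional, appears in~\cite[App.~E]{nguyen2}. The new ingredient is a Gaussian metric in which the flow expands all the way up to the threshold.

\subsection*{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\e^1,\dots,\e^n$ for the standard basis of $\R^n$, and $\pi(x)=x/|x|$. We set $\R^+=\,]0,\infty[\,$. The gradient on the unit sphere $\Sph$ is denoted by $\nabla$. A set is \emph{null} if it has zero Lebesgue or surface measure. Differential inequalities concern locally Lipschitz functions and hold almost everywhere.

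\section{Token dynamics of selective SSMs}

In this section we recall the model of~\cite{source} and rewrite it without the projection onto the sphere.

\subsection{The continuous-time model}
Let $n,\ell\ge2$. The tokens $Z=(z_1,\dots,z_\ell)\in(\Sph)^\ell$ evolve with the depth $t\ge0$ according to:
\begin{equation}\label{eq:model}
\boxed{\dot z_i=(\mathbb I_n-z_iz_i^\top)\sum_{j=1}^i\big(z_i^\top S(t)z_j\big)D_{ij}(t,Z)\,z_j.}
\end{equation}
Here $S(t)\in\R^{n\times n}$ is the \emph{interaction kernel}, written $S_{BC}$ in~\cite{source}, and $D_{ij}=\diag(\lambda_{ij}^1,\dots,\lambda_{ij}^n)$, where:
\begin{align*}
\lambda_{ij}^\mu(t,Z)&=\Delta^\mu(t,z_j)\exp\Big(-\alpha^\mu(t)\sum_{l=j+1}^i\Delta^\mu(t,z_l)\Big),\\
\Delta^\mu(t,z)&=\softplus\big(W_\Delta^\mu(t)z+b_\Delta^\mu(t)\big),
\end{align*}
and $\softplus(a)=\ln(1+e^a)$. The \emph{weights} are $S$ and, for each channel $\mu$, the scalars $\alpha^\mu,b_\Delta^\mu$ and the row vector $W_\Delta^\mu$. The functions $\Delta^\mu$ are the \emph{step sizes}. As in~\cite{source}, the output gate and the SiLU nonlinearity are not modeled.

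\subsection{A homogeneous lift}
Let $q(t,z)=z^\top S(t)z$ and $M=\diag(M^1,\dots,M^n)$, with:
\[
M^\mu(t,z)=q(t,z)\big(\Delta^1(t,z)-\Delta^\mu(t,z)\big).
\]

\begin{lemma}[Lifted dynamics]
For bounded, piecewise continuous weights, the solutions of~\eqref{eq:model} are $z_i=\pi(x_i)$, where $x_i\in\R^n-\{0\}$ solves:
\begin{equation}\label{eq:lift}
\boxed{\dot x_i=-M(t,z_i)\,x_i+\sum_{j<i}\big(x_i^\top Sz_j\big)D_{ij}z_j.}
\end{equation}
\end{lemma}
\begin{proof}
The right-hand side is bounded by a constant times $|x_i|$, so $x_i$ neither vanishes nor blows up in finite time. We have $\dot z_i=(\mathbb I_n-z_iz_i^\top)\dot x_i/|x_i|$. Since $-M$ and $qD_{ii}$ differ by a multiple of the identity, this is~\eqref{eq:model}.
\end{proof}

\section{Assumptions on the weights}

We single out one head, and number the channels so that it comes first.

\begin{assumption}\label{ass:head}
The weights are bounded and piecewise continuous. For some $p\in\{1,\dots,n\}$, the channels $1,\dots,p$ have the same weights $(\alpha^\mu,W_\Delta^\mu,b_\Delta^\mu)$.
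\end{assumption}

Let $E=\operatorname{span}(\e^1,\dots,\e^p)$ and let $P_E$ be the orthogonal projection onto $E$. On $E$, the matrix $M$ vanishes and $D_{ij}$ is multiplication by $\lambda_{ij}^1$. The $\lambda_{ij}^\mu$ lie between two positive constants, and their derivatives in $Z$ of each order are bounded uniformly in time.

By~\eqref{eq:lift}, $P_Ex_1$ is constant. Hence, for each unit vector $u\in E$, the submanifold
\[
\mathcal L_u=\{Z\in(\Sph)^\ell\mid P_Ez_1\in\R u-\{0\}\}
\]
is invariant. It is an open set when $p=1$.

\begin{definition}
For a unit vector $u\in E$ and $\Sigma\in\{-1,+1\}^\ell$, let $Z_\Sigma^*(u)=(\sigma_1u,\dots,\sigma_\ell u)$. These equilibria form the \emph{consensus set} $\mathcal C$. We write $s(t)=u^\top S(t)u$, and call $u$ \emph{admissible} if $\inf_ts(t)>0$.
\end{definition}

The global results need a second assumption, which is void for a single head.

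\begin{assumption}[Dominant head]\label{ass:dom}
If $p<n$, there are $\gamma,c_0,T,\rho\in\R^+$ such that, for all $t\ge0$ and $z\in\Sph$:
\begin{enumerate}
\item $\Delta^1(t,z)-\Delta^\mu(t,z)\ge\gamma$ for each $\mu>p$.
\item $|S(t)^\top z|^2\le c_0\,q(t,z)$.
\item $\int_t^{t+T}q(t',z)\,dt'\ge\rho$.
\end{enumerate}
\end{assumption}

\begin{remark}
The global theorem of~\cite{source} assumes $p=1$, a spectral gap for every $D_{ij}$, and $\inf q>0$. These hypotheses imply Assumption~\ref{ass:dom} and admissibility of $\pm\e^1$. Item 1) only concerns $D_{ii}$. Items 2) and 3) also hold for symmetric positive semidefinite kernels that are uniformly positive definite on average over windows. This is useful because the rank of $S$ is at most the dimension of the hidden state, which is typically smaller than $n$.
\end{remark}

Under Assumption~\ref{ass:dom}, $M$ is positive semidefinite. The next lemma, proved in the Appendix, transfers item 3) from fixed points to moving tokens.

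\begin{lemma}\label{lem:pe}
Let Assumptions~\ref{ass:head} and~\ref{ass:dom} hold with $p<n$. There is $\rho'\in\R^+$ such that $\int_t^{t+T}q(t',z_i(t'))\,dt'\ge\rho'$ for every solution, every $i$ and every $t\ge0$.
\end{lemma}

\section{An exact persistency of excitation condition}

We begin with local stability. An equilibrium $Z^*$ is \emph{uniformly locally exponentially stable} if there are $C,\nu\in\R^+$ such that $|Z(t)-Z^*|\le Ce^{-\nu(t-t_0)}|Z(t_0)-Z^*|$ for all $t\ge t_0\ge0$ and all $Z(t_0)$ in a fixed neighborhood of $Z^*$. A bounded function $a$ is \emph{PE} if $\inf_t\int_t^{t+T}a>0$ for some $T\in\R^+$. This is equivalent to a bound $\exp(-\int_{t_0}^ta)\le Ce^{-\nu(t-t_0)}$ for $t\ge t_0\ge0$.

Given $Z^*=Z_\Sigma^*(u)$, define:
\[
a_i^\mu(t)=s(t)\Big(\sum_{j=1}^i\lambda_{ij}^1(t,Z^*)-\lambda_{ii}^\mu(t,Z^*)\Big).
\]

\begin{theorem}[Local stability of consensus]\label{thm:local}
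Under Assumption~\ref{ass:head}, $Z_\Sigma^*(u)$ is uniformly locally exponentially stable within $\mathcal L_u$ if and only if $a_1^\mu$ is PE for each $\mu>p$, and $a_i^\mu$ is PE for each $i\ge2$ and $\mu\ge2$.
\end{theorem}
\begin{proof}
Use the chart $z_i=\sigma_i\pi(u+\zeta_i)$ on $\mathcal L_u$, with $\zeta_1\in E^\perp$ and $\zeta_i\in u^\perp$ for $i\ge2$. By~\eqref{eq:lift}:
\[
\dot\zeta_i=-M\zeta_i+\sum_{j<i}\frac{(u+\zeta_i)^\top S(u+\zeta_j)}{1+|\zeta_j|^2}\big(D_{ij}\zeta_j-\lambda_{ij}^1\zeta_i\big).
\]
Take an orthonormal basis of $E\cap u^\perp$, indexed by $\mu=2,\dots,p$, followed by $\e^{p+1},\dots,\e^n$. In this basis the linearization is:
\begin{equation}\label{eq:linear}
\dot\zeta_i^\mu=-a_i^\mu\zeta_i^\mu+s\sum_{j<i}\lambda_{ij}^\mu(t,Z^*)\zeta_j^\mu,
\end{equation}
and the remainder is $O(|\zeta|^2)$ uniformly in $t$.

System~\eqref{eq:linear} is triangular with bounded coefficients, and its diagonal rates are those in the statement. If they are PE, variation of constants and induction on $i$ bound its transition matrix by $Ce^{-\nu(t-t_0)}$. Gr\"onwall's inequality absorbs the remainder near $\zeta=0$.

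Conversely, differentiating the stability estimate with respect to the initial condition at $Z^*$ gives such a bound on the transition matrix. Its diagonal entries are $\exp(-\int_{t_0}^ta_i^\mu)$, so each rate is PE.
\end{proof}

\begin{remark}
In the setting and notation of~\cite[Sec.~IV]{source}, we have $a_i^\mu\ge\gamma s$ when $s\ge0$ and $a_i^\mu\ge(\Gamma+\Lambda)s$ when $s<0$. Thus $a_i^\mu\ge\alpha_c/2$, where $\alpha_c$ is the function assumed to be PE there, and the local theorem of~\cite{source} follows. The improvement is strict. For constant channel weights with a spectral gap and $S=(1+N\sin t)\mathbb I_n$, Theorem~\ref{thm:local} gives stability for every $N$, whereas $\alpha_c$ has negative mean for large $N$.
\end{remark}

\section{Almost global consensus}\label{sec:global}

Throughout this section, Assumptions~\ref{ass:head} and~\ref{ass:dom} hold, $u$ is admissible, and $P_Ez_1(0)\in\R^+u$. If instead $P_Ez_1(0)=0$, the first token stays in $E^\perp$ and the solution cannot approach $\mathcal C$.

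Define the vector $v(t)\in u^\perp$ and, for $i\ge2$, the coupling strength $\Lambda_i$ by:
\[
v(t)=\frac{S(t)u}{s(t)}-u,\qquad\Lambda_i(t,Z)=s(t)\sum_{j<i}\lambda_{ij}^1(t,Z).
\]
Each $\Lambda_i$ lies between two positive constants. The results involve the following parameters:
\begin{enumerate}
\item \emph{Selectivity}: $K=\sup_t|\alpha^1(t)|\,|W_\Delta^1(t)|$.
\item \emph{Oscillation}:
\[
\omega=\frac12\sup_{y\in E,\,|y|=1}\Big(\limsup_{t\to\infty}y^\top v-\liminf_{t\to\infty}y^\top v\Big).
\]
\item \emph{Anisotropy}: $\tau=\sup_t|v(t)|$.
\item \emph{Self-interaction bounds}:
\[
\Theta=\sup_{t,z,\mu}|\nabla M^\mu(t,z)|,\quad\gamma_0=\inf_{t,z}\min_{y\perp u,\,|y|=1}y^\top My.
\]
\item \emph{Capture threshold}:
\[
\tau_\star=\max_{i\ge2}\sup_{t,Z}\frac{\Lambda_i\,|v|}{\Lambda_i+\gamma_0},\qquad c_{\rm cap}=\frac{\tau_\star}{\sqrt{1+\tau_\star^2}}.
\]
\end{enumerate}
Note that $\omega\le\tau$ and $\tau_\star\le\tau$. Also, $\omega=0$ if $p=1$ or if $P_ES(t)P_E$ has a limit.

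\subsection{The domain of attraction}

\begin{lemma}[The first token]\label{lem:first}
The token $z_1$ converges exponentially to $u$.
\end{lemma}
\begin{proof}
The vector $P_Ex_1$ is constant. If $p<n$, then~\eqref{eq:lift} gives $\frac d{dt}|x_1-P_Ex_1|\le-\gamma q\,|x_1-P_Ex_1|$, and Lemma~\ref{lem:pe} applies.
\end{proof}

To treat token $i\ge2$, fix a \emph{convergent prefix}, that is, a solution $(z_1,\dots,z_{i-1})$ in which each $z_j$ converges exponentially to some $\sigma_ju$. Write $x=x_i=bu+\xi$ with $\xi\perp u$, and $z=\pi(x)$. Let $\Lambda(t,z)$ be $\Lambda_i$ evaluated along the prefix. Then~\eqref{eq:lift} reads:
\begin{equation}\label{eq:driven}
\dot x=-M(t,z)\xi+\Lambda(t,z)(b+v^\top\xi)\,u+R(t,x),
\end{equation}
where $R=\sum_{j<i}D_{ij}(z_jz_j^\top-uu^\top)S^\top x$. There is a function $\epsilon(t)=C_0e^{-\nu t}$, with $\nu>0$, such that:
\[
|R(t,x)|\le\epsilon(t)|x|,\qquad\|\partial_xR(t,x)\|\le\epsilon(t).
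\]
The flow of~\eqref{eq:driven} consists of diffeomorphisms of $\R^n-\{0\}$ that commute with positive scalings. The next proposition is proved in the Appendix.

\begin{proposition}[Capture]\label{prop:capture}
For each $B>\tau_\star$ there is $t_B\ge0$ with the following property. If a solution of~\eqref{eq:driven} satisfies $|b|\ge B|\xi|$ at some time $t\ge t_B$, then $z$ converges exponentially to $u$ or $-u$.
\end{proposition}

\begin{theorem}[Domain of attraction]\label{thm:domain}
The following are equivalent:
\begin{enumerate}
\item $Z(t)$ approaches $\mathcal C$.
\item $\limsup_{t\to\infty}|u^\top z_i(t)|>c_{\rm cap}$ for each $i$.
\item $Z(t)$ converges exponentially to some $Z_\Sigma^*(u)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 3) implies 1), and 1) implies 2) by Lemma~\ref{lem:first}. Given 2), there is $B>\tau_\star$ such that each token satisfies $|b|\ge B|\xi|$ at arbitrarily large times. Then 3) follows by induction on $i$, from Lemma~\ref{lem:first} and Proposition~\ref{prop:capture}.
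\end{proof}

\begin{remark}\label{rem:ceff}
The threshold is attained. If $p=n$, $S$ is constant and $v\ne0$, then $(u,\dots,u,\pi(|v|^2u-v))$ is an equilibrium with $u^\top z_\ell=c_{\rm cap}$.

The global theorem of~\cite[Sec.~V]{source} uses instead, in its own notation:
\[
c_{\rm eff}=\frac{c_\star\lambda_{\max}}{\sqrt{(\gamma+(\ell-1)\lambda_{\min})^2+c_\star^2\lambda_{\max}^2(\ell-1)^2}}.
\]
Under its hypotheses, $s|v|\le c_\star\inf q$, $s\ge\inf q$ and $\gamma_0\ge\gamma\inf q$. Hence:
\[
\tau_\star\le\frac{(\ell-1)c_\star\lambda_{\max}}{\gamma+(\ell-1)\lambda_{\max}},
\]
which gives $c_{\rm cap}\le(\ell-1)c_{\rm eff}$. The computation in the appendix of~\cite{source} supports the threshold $(\ell-1)c_{\rm eff}$, but drops the factor $\ell-1$. Without it the statement can fail; see Remark~\ref{rem:wrong}.
\end{remark}

\subsection{Trapped solutions}

A solution of~\eqref{eq:driven} is \emph{trapped} if $z$ converges to neither $u$ nor $-u$. Let $B>\tau$. By Proposition~\ref{prop:capture}, a solution is trapped if and only if it lies in the \emph{band} $\{|b|<B|\xi|\}$ for all $t\ge t_B$. In particular, the values of the trapped solutions at any given time form a Borel set. In the band we use the variables:
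\begin{gather*}
y=\pi(\xi),\qquad\beta=b/|\xi|,\qquad r=-v^\top y,\\
m=y^\top My,\qquad\chi=|y-P_Ey|.
\end{gather*}
They satisfy $|r|\le\tau$, $\chi\le1$ and $0\le m\le\|M\|\chi^2$. From~\eqref{eq:driven}:
\begin{align}
|\dot\xi+M\xi|&\le(1+B)\,\epsilon\,|\xi|,\label{eq:xi}\\
|\dot\beta-\Lambda(\beta-r)-m\beta|&\le(1+B)^2\epsilon.\label{eq:beta}
\end{align}
For each $y_0\in E$ we have $My_0=0$. Since $M$ is positive semidefinite, \eqref{eq:xi} yields:
\begin{equation}\label{eq:drift}
\tfrac d{dt}|\xi-y_0|\le(1+B)\,\epsilon\,|\xi|.
\end{equation}

\begin{lemma}\label{lem:trapped}
Every trapped solution is bounded, and its component $\xi$ has a limit $\xi_\infty\in E\cap u^\perp$.
\end{lemma}
\begin{proof}
Boundedness follows from~\eqref{eq:drift} with $y_0=0$, since $\epsilon$ is integrable. By~\eqref{eq:xi}, $P_E\xi$ has an integrable derivative and so converges. If $p<n$, then $\frac d{dt}|\xi-P_E\xi|\le-\gamma q|\xi-P_E\xi|+C\epsilon$. Lemma~\ref{lem:pe} gives $\xi-P_E\xi\to0$.
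\end{proof}

We call a trapped solution \emph{persistent} if $\xi_\infty\ne0$, and \emph{vanishing} otherwise.

The function $\Lambda$ depends on $z$ only through the factor $\exp(-\alpha^1\Delta^1(t,z))$. The derivative of softplus is bounded away from $1$ on bounded sets. Therefore $k=\sup_{t,z}|\nabla\log\Lambda|$ satisfies:
\begin{equation}\label{eq:k}
k\le K,\qquad K\omega\le1\ \Rightarrow\ k\omega<1.
\end{equation}

Equation~\eqref{eq:beta} pushes $\beta$ away from the moving point $r$. Because $\Lambda$ depends on the state, nearby solutions may nevertheless approach each other. The next proposition, proved in the Appendix, rules this out in the long run by measuring lengths with the weight $\exp(k^2(\beta-\bar r)^2/2)$.

\begin{proposition}[Separation]\label{prop:sep}
Let $B>\tau$, $\theta\in[0,1[\,$, $|\bar r|\le\tau$ and $\varepsilon_0\in\R^+$, and set:
\[
h_0=\frac{1-\theta}{2B(1+2k)}\exp\Big(-\frac{k^2(B+|\bar r|)^2}2\Big).
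\]
The following holds for all sufficiently large $t_0$. Let $I$ be a nondegenerate segment parallel to $u$. Suppose that each solution starting on $I$ at time $t_0$ satisfies, for as long as it stays in the band:
\begin{gather}
k|r-\bar r|\le\theta,\label{eq:sep1}\\
\frac{(1-\theta)\Lambda-k^2\bar r^2m}4\ge\varepsilon_0+\max\{0,\Theta\chi(1+h_0^{-1})-\gamma_0\}.\label{eq:sep2}
\end{gather}
Then the solutions starting at the two endpoints of $I$ are not both trapped.
\end{proposition}

We say that the step sizes are \emph{ordered} if each difference $\Delta^\mu-\Delta^{\mu'}$ either vanishes identically, or has constant sign and is bounded away from zero. With two heads this follows from Assumption~\ref{ass:dom}. The weights are \emph{asymptotically periodic} if they differ from bounded, piecewise continuous weights with a common period by terms that tend to zero. This includes a cycled stack of layers, as well as weights that converge at any rate. The following result is also proved in the Appendix.

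\begin{proposition}[Vanishing solutions]\label{prop:vanish}
Suppose that $2\le p<n$, the step sizes are ordered, and the weights are asymptotically periodic. Then the initial values $z(0)$ of the vanishing solutions form a null set.
\end{proposition}

\subsection{The main result}

\begin{theorem}[Almost global consensus]\label{thm:main}
Let Assumptions~\ref{ass:head} and~\ref{ass:dom} hold, let $u$ be admissible, and suppose that:
\[
\boxed{K\omega\le1.}
\]
Suppose also that one of the following holds:
\begin{enumerate}
\item $p=n$.
\item $\ell\le p$.
\item $p\ge2$, the step sizes are ordered, and the weights are asymptotically periodic.
\item $\ell>p$, $K\tau<1$ and, with $\Lambda_*=\min_{i>p}\inf_{t,Z}\Lambda_i$:
\begin{equation}\label{eq:gain}
\Theta\Big(1+\frac{4\tau(1+2K)}{1-K\tau}\Big)<\gamma_0+\frac{1-K\tau}4\Lambda_*.
\end{equation}
\end{enumerate}
Then, for every $z_1(0)$ with $P_Ez_1(0)\in\R^+u$ and almost every $(z_2(0),\dots,z_\ell(0))$, each token converges exponentially to $u$ or $-u$.

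In particular, if the hypotheses hold for every unit vector $u\in E$, the domain of attraction of $\mathcal C$ has full measure.
\end{theorem}

\begin{proof}
We argue by induction on the token index.

\textbf{Base case.} This is Lemma~\ref{lem:first}.

\textbf{Induction hypothesis.} The first $i-1$ tokens form a convergent prefix for almost every $(z_2(0),\dots,z_{i-1}(0))$.

\textbf{Inductive step.} Fix a convergent prefix. A solution of~\eqref{eq:driven} that is not trapped gives exponential convergence of $z$, by Proposition~\ref{prop:capture}. Convergence is a Borel condition on the initial data. By Fubini's theorem, it thus suffices to show that the initial values of the trapped solutions form a null set. By homogeneity, we may check this in $\R^n$ or in $\Sph$.

\emph{Step 1: persistent solutions.} There are none if $p=1$, so let $p\ge2$. Take $B=\tau+1$, $\theta\in\,]k\omega,1[$ as allowed by~\eqref{eq:k}, and $\varepsilon_0=(1-\theta)\inf\Lambda/8$. Choose $\eta\in\,]0,1/4[$ so small that:
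\[
k(\omega+\eta+4\tau\eta)\le\theta,
\]
and that~\eqref{eq:sep2} holds whenever $\chi\le4\eta$ and $|\bar r|\le\tau$. This is possible because $m\le\|M\|\chi^2$ and $h_0$ is bounded below uniformly in $\bar r$.

Fix a unit vector $y_0\in E\cap u^\perp$. Let $\bar r$ be the midpoint of the lower and upper limits of $-v(t)^\top y_0$. For large $t_0$ we have $|v(t)^\top y_0+\bar r|\le\omega+\eta$ for all $t\ge t_0$.

Consider a solution with $|y(t_0)-y_0|<\eta$, scaled so that $|\xi(t_0)|=1$. If $t_0$ is large, \eqref{eq:drift} gives $|\xi-y_0|\le2\eta$, and hence $|y-y_0|\le4\eta$, for as long as the solution stays in the band. During that time $\chi\le4\eta$ and $|r-\bar r|\le\omega+\eta+4\tau\eta$. So~\eqref{eq:sep1} and~\eqref{eq:sep2} hold.

Let $\mathcal N(y_0,t_0)$ be the set of values $x(t_0)$ of trapped solutions with $|y(t_0)-y_0|<\eta$. The variable $y$ is constant on lines parallel to $u$. By Proposition~\ref{prop:sep}, for large $t_0$ the Borel set $\mathcal N(y_0,t_0)$ meets each such line at most once. It is therefore null, and so is its preimage at time $0$.

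Now let $y_0$ range over a finite $\eta/2$-net of the unit sphere of $E\cap u^\perp$. A persistent solution has $y(t)\to\pi(\xi_\infty)$. Hence $x(t_0)\in\mathcal N(y_0,t_0)$ for some $y_0$ in the net and all large integers $t_0$. The initial values of the persistent solutions thus lie in a countable union of null sets.

\emph{Step 2: vanishing solutions when $p=n$.} Here $M=0$, so~\eqref{eq:xi} shows that $\log|\xi|$ has an integrable derivative. No solution is vanishing. This settles case 1).

\emph{Step 3: vanishing solutions when $i\le p$.} Choose a unit vector $f\in E$ orthogonal to $z_1(0),\dots,z_{i-1}(0)$. Then $f\perp u$. By~\eqref{eq:lift}:
\[
\tfrac d{dt}f^\top x_j=\sum_{l<j}(x_j^\top Sz_l)\,\lambda_{jl}^1\,f^\top z_l.
\]
Induction on $j$ gives $f^\top x_j\equiv0$ for $j<i$. Consequently $f^\top x=f^\top\xi$ is constant, and every vanishing solution starts in the hyperplane $f^\perp$. This settles case 2), as well as the indices $i\le p$ in case 4).

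\emph{Step 4: the remaining cases.} Case 3) follows from Step 1 together with Step 2 or Proposition~\ref{prop:vanish}.

In case 4) with $i>p$, choose $B>\tau$ such that $KB<1$ and~\eqref{eq:gain} holds with $B$ in place of $\tau$. Take $\bar r=0$ and $\theta=KB$. Then~\eqref{eq:sep1} holds throughout the band. Since $kB<1$ and $\sqrt e<2$:
\[
h_0^{-1}\le\frac{4B(1+2K)}{1-KB}.
\]
Hence~\eqref{eq:sep2} also holds throughout the band, for some $\varepsilon_0>0$. By Proposition~\ref{prop:sep}, at a large time $t_0$ the set of values of all trapped solutions meets each line parallel to $u$ at most once. It is therefore null, which completes the induction.

The last assertion follows from Fubini's theorem, as $P_Ez_1(0)\ne0$ almost everywhere.
\end{proof}

\begin{remark}[A single head]
The hypotheses are only needed from some time onward, because the flow is a triangular diffeomorphism that preserves $u$. If $S(t)\to S_\infty$ with $u^\top S_\infty u>0$, then $\omega=0$ and case 1) applies. This contains the almost everywhere results of~\cite[Thms.~3.6 and~3.9]{nguyen} for the model~\eqref{eq:model}. It needs no symmetry, no rate of convergence, no exceptional set of time shifts, and no convergence of the channel weights.

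For kernels with no limit there is a simple test. If the matrices $S(t)$ are symmetric and uniformly positive definite, with condition number at most $\kappa$, the Kantorovich inequality $4\kappa|Su|^2\le(\kappa+1)^2s^2$ gives $\omega\le(\kappa-1)/(2\sqrt\kappa)$. Thus $K(\kappa-1)\le2\sqrt\kappa$ implies $K\omega\le1$ for every $u$.
\end{remark}

\begin{remark}[Several heads]
Case 2) places no bound on $\Theta$ or on the variation of the other heads. Its condition on $\ell$ is the one found in~\cite{yi} for time-invariant softmax attention. It is met by the dimensions $\ell=50$, $p=64$ of the experiments in~\cite{source}, although we make no claim that those trained weights satisfy our other hypotheses.

Case 4) includes $p=1$, which is the setting of~\cite{source}. Isotropic kernels with $W_\Delta^\mu=0$ have $\Theta=\tau=0$, so~\eqref{eq:gain} holds on a uniform neighborhood of these weights, with arbitrary time dependence. For all isotropic kernels, \cite{source} states that the trapping set is null because it is defined by an equality. That equality concerns limits of trajectories, and does not by itself bound the measure. Case 4) supplies a proof when $\Theta<\gamma_0+\Lambda_*/4$.
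\end{remark}

\section{Sharpness of the hypotheses}\label{sec:examples}

We now construct weights for which consensus fails on an open set. By causality, it is enough to trap the second token.

\subsection{Beyond the threshold}

\begin{theorem}[Optimality of the threshold]\label{thm:sharp}
Let $2\le p\le n$, $\ell\ge2$ and $K,\omega\in\R^+$ with $K\omega>1$. There are periodic weights, with ordered step sizes and a symmetric, uniformly positive definite kernel, such that:
\begin{enumerate}
\item Assumptions~\ref{ass:head} and~\ref{ass:dom} hold, the selectivity is $K$, and the oscillation at $u=\e^1$ is $\omega$.
\item There is an open set of initial conditions, containing points with $z_1(0)=\e^1$, from which no solution approaches $\mathcal C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varsigma(t)$ alternate between $+1$ and $-1$ on intervals of length $T_1$, and set:
\[
S(t)=\begin{pmatrix}1&\varsigma\omega\\\varsigma\omega&1+2\omega^2\end{pmatrix}\oplus\mathbb I_{n-2}.
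\]
For $\mu\le p$ take $\alpha^\mu=1$, $W_\Delta^\mu=\varsigma K(\e^1)^\top$ and $b_\Delta^\mu=d>K$. Set the weights of the other channels to zero. At $u=\e^1$ we have $v=\varsigma\omega\e^2$, and 1) follows.

For $z_1=\e^1$ and $z_2=\pi(\beta\e^1+\e^2)$, the dynamics is $\dot\beta=F_{\varsigma(t)}(\beta)$. With $\psi=\beta/\sqrt{1+\beta^2}$:
\[
F_\pm(\beta)=\softplus(d\pm K)\,e^{-\softplus(d\pm K\psi)}(\beta\pm\omega).
\]
As $d\to\infty$:
\[
\frac{e^d}{2d}(F_++F_-)(\beta)\to\beta\cosh(K\psi)-\omega\sinh(K\psi).
\]
The limit is odd, with derivative $1-K\omega<0$ at the origin. We can therefore fix $\beta_0>0$, and then $d$, so that $F_++F_-$ is negative at $\beta_0$ and positive at $-\beta_0$. The period map is increasing and equals $\beta+T_1(F_++F_-)(\beta)+O(T_1^2)$. For small $T_1$ it sends $[-\beta_0,\beta_0]$ into its interior, and $|\beta|<\beta_0+1$ during the period. Both properties survive any sufficiently small bounded perturbation of the scalar equation.

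Now let $z_1(0)$ be close to $\e^1$, let $y(0)$ be close to $\e^2$, and let $|\beta(0)|<\beta_0$. These conditions define an open set. The direction $u$ is close to $\e^1$. The constant $C_0$ in $\epsilon$ is small, by the proof of Lemma~\ref{lem:first}. Apply~\eqref{eq:drift} with $y_0=\e^2$ and $|\xi(0)|=1$. It keeps $y$ close to $\e^2$, and hence $m$ close to zero, while $|\beta|\le\beta_0+1$. By~\eqref{eq:beta}, $\beta$ then obeys a small perturbation of the scalar equation. It returns to $[-\beta_0,\beta_0]$ after every period, so $z_2$ approaches neither $u$ nor $-u$.
\end{proof}

\subsection{A single dominant channel}

When $p=1$ we have $\omega=0$, and a different obstruction appears. It is the SSM counterpart of the off-axis attractors in~\cite{yi}. The next example shows that neither the condition $p\ge2$ in case 3) nor inequality~\eqref{eq:gain} in case 4) can be removed.

\begin{proposition}\label{prop:example}
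For $n=2$ and each $\ell\ge2$, there are constant weights with a spectral gap for every $D_{ij}$, a symmetric positive definite kernel and $K=0$, for which an open set of initial conditions does not reach consensus.
\end{proposition}
\begin{proof}
Take $W_\Delta^\mu=0$, biases giving $\Delta^1=2$ and $\Delta^2=1$, and decay rates $\alpha^1=\frac12\ln2$ and $\alpha^2=\ln2$. Then $D_{ij}=2^{j-i}\diag(2,1)$. Let:
\[
S=\begin{pmatrix}1&-3\\-3&10\end{pmatrix}.
\]
If $z_1=\dots=z_{i-1}=\e^1$ and $z_i=\pi(\beta\e^1+\e^2)$, then:
\[
\dot\beta=F_i(\beta)=(2-2^{2-i})(\beta-3)+\beta\,\frac{(\beta-3)^2+1}{1+\beta^2}.
\]
We have $F_2(1)=1/2$ and $F_2(2)=-1/5$. For the second token, these signs of $\dot\beta$ persist while $z_1$ lies in a small arc around $\e^1$. That arc is forward invariant, and so is its product with the arc $1<\beta<2$.
\end{proof}

\begin{remark}\label{rem:wrong}
In this example $F_\ell(1/5)<0<F_\ell(3)$. Hence there is a non-consensus equilibrium $(\e^1,\dots,\e^1,z_\ell)$ with $(\e^1)^\top z_\ell>1/\sqrt{26}>1/6$. For $\ell\ge7$ we have $c_{\rm eff}<1/(\ell-1)\le1/6$, so this equilibrium lies in the domain of attraction as stated in~\cite{source}. All the strict inequalities above persist for small nonzero $W_\Delta^\mu$.
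\end{remark}

\section{Conclusion}

We proved that consensus in selective SSMs can be almost global even when the weights never settle. For a single head, for sequences no longer than the width of the dominant head, and for ordered heads of width at least two with asymptotically periodic weights, the condition $K\omega\le1$ suffices and its constant cannot be increased. A single dominant channel requires a further condition, and we gave an explicit one, which we do not claim to be optimal. We do not know whether $K\omega\le1$ suffices for all weights satisfying our assumptions when $2\le p<n$ and $\ell>p$. The effect of the output gate on the threshold also remains open.

\appendix

We first prove the two estimates used to describe the domain of attraction.

\begin{proof}[Proof of Lemma~\ref{lem:pe}]
Let $J$ be the integral in the statement. By~\eqref{eq:model} and item 2) of Assumption~\ref{ass:dom}, $|\dot z_i|^2\le Cq(t,z_i)$, with $C$ independent of the solution. The Cauchy--Schwarz inequality gives $|z_i(t')-z_i(t)|^2\le CTJ$ for $t'\in[t,t+T]$. Since $q(t',\cdot)$ is a nonnegative quadratic form:
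\[
q(t',z_i(t))\le2q(t',z_i(t'))+2\|S(t')\|\,CTJ.
\]
Integrating in $t'$ and using item 3), we obtain $\rho\le2(1+CT^2\sup\|S\|)J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:capture}]
Where $b\ne0$, equation~\eqref{eq:driven} gives:
\[
\tfrac d{dt}|\xi|\le-\gamma_0|\xi|+\epsilon|x|,\quad\tfrac d{dt}|b|\ge\Lambda(|b|-|v||\xi|)-\epsilon|x|.
\]
Hence $\varrho=|\xi|/|b|$ satisfies:
\[
\dot\varrho\le-(\Lambda+\gamma_0)(1-\tau_\star\varrho)\varrho+\epsilon(1+\varrho)^2.
\]
For $\varrho\le1/B$ this yields $\dot\varrho\le-c\varrho+(1+1/B)^2\epsilon$, where $c=(1-\tau_\star/B)\inf\Lambda>0$. Choose $t_B$ so that $(1+1/B)^2\epsilon(t_B)<c/B$. From then on, the region $\varrho\le1/B$ is forward invariant, and in it $\varrho$ decays exponentially. The sign of $b$ cannot change there, since $x\ne0$.
\end{proof}

Next we prove the separation property, which is where the threshold arises.

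\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $A=B(1+2k)$. Below, $C$ denotes constants that do not depend on $t_0$ or $I$.

\emph{Step 1: the variational equation.} Consider a solution in the band that satisfies~\eqref{eq:sep1} and~\eqref{eq:sep2}. Let $\delta x=\delta b\,u+\delta\xi$ solve the linearization of~\eqref{eq:driven} along it, with $\delta b>0$. Put $h=|\delta\xi|/\delta b$, so that $|\delta x|\le(1+h)\delta b$. We have:
\begin{align*}
\tfrac d{dt}\delta b={}&\Lambda(\delta b+v^\top\delta\xi)+\Lambda\frac{b+v^\top\xi}{|x|}(\nabla\log\Lambda)^\top\delta x\\
&+u^\top\partial_xR\,\delta x.
\end{align*}
Since $|v|\le B$ and $|b+v^\top\xi|/|x|\le|\beta-r|\le2B$:
\begin{equation}\label{eq:db}
\tfrac d{dt}\log\delta b\ge\Lambda(1-k|\beta-r|-Ah)-\epsilon(1+h).
\end{equation}
The variation of $M$ is diagonal, vanishes on $E$, and has norm at most $\Theta|\delta x|/|x|$. Therefore:
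\begin{equation}\label{eq:dxi}
\tfrac d{dt}|\delta\xi|\le-\gamma_0|\delta\xi|+(\Theta\chi+\epsilon)(1+h)\,\delta b.
\end{equation}

\emph{Step 2: the Gaussian weight.} Let $w=\exp(k^2(\beta-\bar r)^2/2)$ and $X=k|\beta-r|$. By~\eqref{eq:sep1}:
\[
k^2(\beta-\bar r)(\beta-r)\ge X^2-\theta X.
\]
Also $\beta(\beta-\bar r)\ge-\bar r^2/4$. Thus~\eqref{eq:beta} gives:
\[
\tfrac d{dt}\log w\ge\Lambda(X^2-\theta X)-\tfrac14k^2\bar r^2m-C\epsilon.
\]
We add this to~\eqref{eq:db} and use the inequality:
\[
1-(1+\theta)X+X^2\ge1-\tfrac14(1+\theta)^2\ge\tfrac34(1-\theta).
\]
Let $H=h/w$. If $H\le h_0$, the definition of $h_0$ gives $Ah\le(1-\theta)/2$, and in particular $h\le1/(2B)$. So, while $H\le h_0$:
\begin{equation}\label{eq:growth}
\tfrac d{dt}\log(w\,\delta b)\ge\frac{(1-\theta)\Lambda-k^2\bar r^2m}4-C\epsilon.
\end{equation}
By~\eqref{eq:sep2}, this is at least $\varepsilon_0/2$ for $t\ge t_0$, once $t_0$ is large.

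Since $H=|\delta\xi|/(w\,\delta b)$ and $h\ge H$, inequalities~\eqref{eq:dxi}, \eqref{eq:growth} and~\eqref{eq:sep2} give, for $h_0/2\le H\le h_0$:
\[
\tfrac d{dt}\log H\le-\varepsilon_0+\Theta(H^{-1}-h_0^{-1})+C\epsilon.
\]
For large $t_0$ this is negative when $H$ is near $h_0$. Hence $H$ cannot reach $h_0$ from below.

\emph{Step 3: the segment.} Take $t_0\ge t_B$, and suppose that both endpoints of $I$ give trapped solutions. They lie in the band at time $t_0$, and so does $I$, since $\xi$ is constant on it. Parametrize $I$ affinely by $c\in[0,1]$, in the direction of $u$. Let $x^c$ be the corresponding solutions and $\delta x=\partial_cx^c$. At time $t_0$ we have $\delta b>0$ and $H=0$.

Let $t_1$ be the supremum of the times up to which every $x^c$ is in the band, with $\delta b>0$ and $H<h_0$. Suppose that $t_1<\infty$. By continuity, $2B|\delta\xi|\le\delta b$ at time $t_1$. Moreover $\delta b>0$ there, because $\delta x$ never vanishes.

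Integrating in $c$, we find that at time $t_1$ both $x^1-x^c$ and $x^c-x^0$ lie in the convex cone $\mathcal K=\{b\ge B|\xi|\}$. If $x^c\in\mathcal K$, then $x^1\in\mathcal K$. If $x^c\in-\mathcal K$, then $x^0\in-\mathcal K$. Both are impossible for trapped solutions, so every $x^c$ is in the band at time $t_1$. By Step 2, $H<h_0$ at that time as well. Compactness of $[0,1]$ extends these strict inequalities beyond $t_1$, which is a contradiction.

Thus $t_1=\infty$. Since $w$ is bounded above and below, \eqref{eq:growth} shows that $\delta b\to\infty$ uniformly in $c$. Then $u^\top(x^1-x^0)\to\infty$, contradicting Lemma~\ref{lem:trapped}.
\end{proof}

The last proof needs two facts. The first is a special case of Levinson's theorem~\cite[Thm.~1.3.1]{eastham}. Let $N(t)$ be real, diagonal and locally integrable, and suppose that the difference of any two of its diagonal entries is either always nonnegative or always nonpositive. If $\int_{t_0}^\infty\|G\|<\infty$, then $\dot\xi=(-N+G)\xi$ has a fundamental matrix of the form $(\mathbb I_n+o(1))\exp(-\int_{t_0}^tN)$.

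The second is a nonautonomous version of the standard argument for avoidance of saddle points; see~\cite{lee}.

\begin{lemma}\label{lem:saddle}
Let $g_l$, $l\ge0$, be $C^1$ diffeomorphisms of $\Sph$ that converge to $g$ in $C^1$. Call a fixed point of $g$ unstable if $Dg$ has an eigenvalue of modulus greater than $1$ there. The set of points $z$ for which $g_l\circ\dots\circ g_0(z)$ converges to an unstable fixed point is null.
\end{lemma}
\begin{proof}
Work in a chart around an unstable fixed point $z^*$, and let $L=Dg(z^*)$. Take an $L$-invariant splitting $V_+\oplus V_-$, with $V_+\ne\{0\}$, and adapted norms in which $L$ expands $V_+$ by at least $c_+$ and has norm at most $c_-$ on $V_-$, where $c_+>\max\{1,c_-\}$.

On a small ball $U$ around $z^*$, and for large $l$, the Lipschitz constant of $g_l-L$ is as small as we wish. Consider two orbits that stay in $U$ from such a step onward, with difference $(d_+,d_-)$. The inequality $|d_-|\le|d_+|$ is preserved, and while it holds $|d_+|$ grows geometrically. Hence the points at step $l$ whose orbits stay in $U$ form a Borel set that meets each translate of $V_+$ at most once. This set is null, and so is its preimage at step $0$. Countably many balls $U$ cover the unstable fixed points. Taking the union over these balls and over $l$ proves the claim.
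\end{proof}

The following proof first reduces to a scalar limit equation and then applies an instability argument. For constant weights, this route is taken in~\cite{yi}, and the instability step also appears in~\cite{karagodin,nguyen}.

\begin{proof}[Proof of Proposition~\ref{prop:vanish}]
Let $T_0$ be the period. A bar denotes a quantity computed from the limiting periodic weights, with the prefix frozen at $(\sigma_1u,\dots,\sigma_{i-1}u)$. These weights are uniform limits of time shifts of the original ones. They therefore satisfy Assumptions~\ref{ass:head} and~\ref{ass:dom}, and $u$ is admissible for them. Fix a vanishing solution.

\emph{Step 1: $y$ converges.} For $t\ge t_B$ we have $\dot\xi=(-M+G)\xi$, where $G=(\dot\xi+M\xi)\xi^\top/|\xi|^2$ is integrable by~\eqref{eq:xi}. The step sizes are ordered and $q\ge0$, so Levinson's theorem applies. For some $\xi_0\ne0$:
\[
\xi(t)=(\mathbb I_n+o(1))\exp\Big(-\int_{t_B}^tM\Big)\xi_0.
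\]
Group together the channels that have identical step sizes. By Lemma~\ref{lem:pe}, $\int(M^{\mu'}-M^\mu)\to\infty$ whenever $\Delta^\mu>\Delta^{\mu'}$. Hence $y$ converges to a unit vector $y_\infty$ supported on one group, namely the one with the largest step size on which $\xi_0$ is nonzero. This group is not the dominant head, because $\xi\to0$. Let $\mu>p$ be one of its channels.

\emph{Step 2: $\beta(lT_0)$ converges.} Put $z_\beta=\pi(\beta u+y_\infty)$. By~\eqref{eq:beta}, $\dot\beta=F(t,\beta)+o(1)$, where:
\[
F(t,\beta)=\bar\Lambda(t,z_\beta)(\beta+\bar v(t)^\top y_\infty)+\beta\bar M^\mu(t,z_\beta).
\]
This field is periodic in $t$, and has linear growth in $\beta$. Near each compact interval it extends to a bounded holomorphic function of $\beta$, uniformly in $t$. Its period map $\Pi$ is thus increasing and real analytic on $\R$. Since $\Pi(\beta)>\beta$ for $\beta>\tau$, its fixed points are isolated.

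The bounded sequence $\beta_l=\beta(lT_0)$ satisfies $\beta_{l+1}=\Pi(\beta_l)+o(1)$. If it had no limit, we could choose $c$ strictly between its lower and upper limits with $\Pi(c)\ne c$. If $\Pi(c)>c$, then for large $l$ the inequality $\beta_l\ge c$ implies $\beta_{l+1}\ge c$, which contradicts the choice of $c$. The case $\Pi(c)<c$ is symmetric. So $z(lT_0)\to z^*=\pi(\beta^*u+y_\infty)$ for some $\beta^*\in\R$.

\emph{Step 3: the limit is unstable.} Let $g_l$ be the flow of token $i$ on $\Sph$ from time $lT_0$ to time $(l+1)T_0$. These maps converge in $C^1$ to $g=\pi\circ\Phi$, where $\Phi$ is the period map of:
\[
\dot x=-\bar M\xi+\bar\Lambda(b+\bar v^\top\xi)u.
\]
In particular, $g(z^*)=z^*$. Looking at the component along $y_\infty$, we get:
\[
|\Phi(z^*)|=\exp\Big(-\int_0^{T_0}\bar M^\mu\Big)<1.
\]
Here the integral is taken along the periodic orbit of $z^*$, and it is positive by Lemma~\ref{lem:pe} applied to the limiting weights.

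Since $p\ge2$, there is a unit vector $f\in E\cap u^\perp$. The limiting equation conserves $f^\top x$, so $f^\top g(z)=f^\top z/|\Phi(z)|$. As $f^\top z^*=0$, the vector $f$ is tangent to $\Sph$ at $z^*$, and differentiation gives:
\[
f^\top Dg(z^*)=|\Phi(z^*)|^{-1}f^\top.
\]
Thus $z^*$ is an unstable fixed point of $g$. The maps $g_l$ and $g$ do not depend on the chosen vanishing solution, so Lemma~\ref{lem:saddle} completes the proof.
\end{proof}

\end{document}
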